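# On the breakdown of spatial quantiles: two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial quantiles extend univariate quantiles to $\mathbb R^d$ through a convex minimization problem. Konen and Paindaveine proved that, if ties are resolved by taking the barycentre of the minimizers, the spatial quantile of order $\alpha$ has breakdown point $\lceil n(1-\alpha)/2\rceil/n$ at every sample of size $n$. They also obtained a breakdown criterion for contaminations that escape to infinity with a limiting mean direction. We give short, self-contained proofs of both results, making one non-collinearity condition explicit in a degenerate case. The first proof puts the outliers at a spatial median of the remaining data, constrained to a remote hyperplane. Breakdown then follows from the triangle inequality, with no expansion and no separate treatment of critical or collinear cases. The second proof exploits the sign of the error made in linearizing the contamination. It extends to separable Hilbert spaces, for contaminations that leave every bounded set and whose mean directions converge in norm. It also gives the direction of divergence when breakdown occurs at the critical contamination level.

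**Résumé.** Konen et Paindaveine ont montré que le quantile spatial d'ordre $\alpha$, défini comme barycentre des minimiseurs, a pour point de rupture $\lceil n(1-\alpha)/2\rceil/n$. Ils ont aussi obtenu un critère de rupture pour les contaminations qui partent à l'infini avec une direction moyenne limite. Nous donnons des preuves courtes de ces deux résultats, en précisant une condition de non-alignement dans un cas dégénéré. Le critère s'étend aux espaces de Hilbert séparables lorsque la contamination quitte tout borné et que ses directions moyennes convergent en norme. Nous déterminons enfin la direction de divergence lorsque la rupture survient au niveau critique.

*Keywords:* Breakdown point, Hilbert spaces, Multivariate quantiles, Robustness, Spatial quantiles

## 1. Introduction

Univariate quantiles solve a minimization problem that still makes sense in higher dimensions, where it defines the *spatial*, or *geometric*, *quantiles* of [3] and [5]. Given a probability measure $P$ on $\mathbb R^d$ and a vector $a\in\mathbb R^d$, put

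$$M_a(\mu;P):=\int(\|z-\mu\|-\|z\|)\,dP(z)-a'\mu. \tag{1.1}$$

As a function of $\mu$, this is convex, is $(1+\|a\|)$-Lipschitz, and vanishes at the origin. For $\alpha\in[0,1)$ and $u$ in the unit sphere $\mathcal S^{d-1}$, the minimizers of $M_{\alpha u}(\cdot\,;P)$ are the spatial quantiles of order $\alpha$ in direction $u$. They form a segment, usually reduced to a point (Lemma A.1 below). As in [9], $\mu_{\alpha,u}(P)$ stands for the barycentre of this set, that is, its midpoint. We write $\mu_{\alpha,u}(x_1,\ldots,x_n)$ when $P$ is the empirical measure of $x_1,\ldots,x_n$.

The robustness of the spatial median ($\alpha=0$) is classical; see [7] and [10]. For general $\alpha$, Konen and Paindaveine [9] showed that the finite-sample breakdown point (BDP) of $\mu_{\alpha,u}$ is $\lceil n(1-\alpha)/2\rceil/n$. This formula is their Corollary 2.2. Their Theorem 4.1 goes further and provides a breakdown criterion for general contaminations.

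Several other works are closely related. Comăneci and Plastria [4] studied Fermat–Weber points for arbitrary gauges. For spatial quantiles, their results give stability strictly below the contamination level $(1-\alpha)/2$ and breakdown strictly above it. Shin and Oh [14] considered arbitrary selections of a quantile on Hadamard manifolds. They obtained the formula above when $n(1-\alpha)/2$ is not an integer, and showed that two values can occur otherwise. A breakdown analysis of M-quantiles in Hilbert spaces is conducted in [8]; the comparisons below do not extend to the proofs of that paper.

The delicate point in the exact formula is thus breakdown *at* the level $(1-\alpha)/2$, where the contamination is only just strong enough and the tie-breaking rule matters. Two proofs are given in [9]. The first expands the smallest directional derivative of the objective function to second order. The second goes through the general criterion. That criterion is in turn derived from several lemmas, a uniformity theorem for weak convergence, and results from [12]. Both proofs distinguish the non-integer case, the generic integer case and the collinear integer case.

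Our aim is to prove both the formula and the criterion by simpler means. In Section 2, one halfspace inequality yields breakdown in the three cases at once. In Section 3, we derive the criterion from a one-sided comparison with an uncontaminated problem. In Section 4, we use this proof to address two questions raised in [9], on separable Hilbert spaces and on the direction of divergence at the critical level. Section 5 contains some final comments, and the appendices contain the proofs. No earlier result on spatial quantiles is used without proof. Throughout, $S(z):=z/\|z\|$ for $z\ne0$, and $S(0):=0$.

## 2. The BDP of spatial quantiles: a halfspace approach

In this section, we fix $\alpha\in[0,1)$, $u\in\mathcal S^{d-1}$ and an arbitrary sample $x_1,\ldots,x_n$ in $\mathbb R^d$, and we let $R:=\max_i\|x_i\|$. The quantity of interest is

$$\mathrm{BDP}(\mu_{\alpha,u};x_1,\ldots,x_n):=\min_{1\le \ell\le n}\Big\{\frac{\ell}{n}:\ \sup_y\|\mu_{\alpha,u}(y_1,\ldots,y_n)-\mu_{\alpha,u}(x_1,\ldots,x_n)\|=\infty\Big\},$$

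where $y$ ranges over the samples obtained by replacing at most $\ell$ of the $x_i$'s. We start with stability, which is the easy half. Its proof condenses the argument of [10], also adapted in [4] and [9].

**Theorem 2.1.** *Let $\ell$ be an integer with $0\le\ell<n(1-\alpha)/2$. If $y_1,\ldots,y_n$ is obtained by replacing at most $\ell$ of the $x_i$'s, then*

$$\|\mu_{\alpha,u}(y_1,\ldots,y_n)\|\le\frac{2(n-\ell)R}{n(1-\alpha)-2\ell}.$$

To produce breakdown, one must decide where to put the outliers. In the critical case, they are placed in [9] at $m+ru$, where $m$ is the mean of the remaining observations. This choice cancels a term in an expansion as $r\to\infty$. We use a constrained median instead, whose defining property can be applied exactly, for every $r$.

**Theorem 2.2.** *Let $\ell$ be an integer with $n(1-\alpha)/2\le\ell\le n$, and let $r>0$. Choose a minimizer $m_r$ of*

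$$f(\mu):=\sum_{i=\ell+1}^n\|x_i-\mu\|$$

*over the hyperplane $\{\mu:u'\mu=r\}$. Then the sample in which $x_1,\ldots,x_\ell$ are replaced by $m_r$ satisfies*

$$u'\mu_{\alpha,u}(m_r,\ldots,m_r,x_{\ell+1},\ldots,x_n)\ge\frac{r-R}{2}.$$

The idea is to move a point lying at distance $t$ below the hyperplane to $m_r$. In the objective function multiplied by $n$, this costs at most $(n-\ell)t$ on the remaining observations. It saves at least $\ell t$ on the outliers and exactly $n\alpha t$ on the linear term. Hence no point below the hyperplane does better than $m_r$; see Appendix A. Since $r$ is arbitrary, the two theorems give Corollary 2.2 of [9].

**Corollary 2.1.** *For every $\alpha\in[0,1)$, $u\in\mathcal S^{d-1}$, $n\geq1$ and $x_1,\ldots,x_n\in\mathbb R^d$,*

$$\mathrm{BDP}(\mu_{\alpha,u};x_1,\ldots,x_n)=\Big\lceil\frac{n(1-\alpha)}{2}\Big\rceil\Big/n.$$

## 3. A one-sided approach to general contaminations

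We now allow the ground and contamination measures to be arbitrary, possibly continuous, distributions. The following result is Theorem 4.1 of [9]. By convention, every line is parallel to the zero vector.

**Theorem 3.1.** *Let $P_k=(1-c)Q_k+c\Lambda_k$, where $c\in[0,1)$ and $Q_k,\Lambda_k$ are probability measures on $\mathbb R^d$. Suppose that, as $k\to\infty$, $Q_k$ tends weakly to a probability measure $Q$, $\Lambda_k(B)\to0$ for every ball $B$, and $w_k:=\int S\,d\Lambda_k\to w$. For $\alpha\in[0,1)$ and $u\in\mathcal S^{d-1}$, write*

$$b:=\frac{\alpha u+cw}{1-c}=\tilde\alpha\tilde u,\qquad \tilde\alpha\ge0,\quad \tilde u\in\mathcal S^{d-1},$$

*and let $\mu_k:=\mu_{\alpha,u}(P_k)$.*

*(i) For $\tilde\alpha>1$, one has $\|\mu_k\|\to\infty$.*

*(ii) For $\tilde\alpha=1$, one has $\|\mu_k\|\to\infty$ under either of the following conditions:*

- *a) no halfline with direction $-\tilde u$ carries $Q$;*
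- *b) for some bounded sequence $(z_k)$ and some $r_k\to\infty$, each $Q_k$ is carried by $\{z_k-\lambda\tilde u:\lambda\ge0\}$ and each $\Lambda_k$ by $\{z_k+\lambda\tilde u:\lambda\ge r_k\}$.*

*(iii) For $\tilde\alpha<1$, the sequence $(\mu_k)$ is bounded. It converges to $\mu_{\tilde\alpha,\tilde u}(Q)$ if no line parallel to $b$ carries $Q$.*

Our proof also gives the refinements noted in [9]. Part (i) needs no assumption on $(Q_k)$, and boundedness in (iii) needs only tightness. Except in (ii)b), $\mu_k$ may be any minimizer of $M_{\alpha u}(\cdot\,;P_k)$.

The condition in (iii) calls for a comment. In [9], it excludes lines with direction $\tilde u$, which is the same as our condition when $\tilde\alpha>0$. When $\tilde\alpha=0$, the vector $\tilde u$ is arbitrary, and the condition has to be read, as above, for every choice of $\tilde u$. A single choice is not enough. Indeed, take $\alpha=c=0$, a unit vector $v\perp\tilde u$, and $Q_k=\frac{k+1}{2k}\delta_v+\frac{k-1}{2k}\delta_{-v}$, where $\delta_x$ is the Dirac mass at $x$. Then $\mu_k=v$ for all $k$, whereas $\mu_{0,\tilde u}(Q)=0$.

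The proof in Appendix B rests on the identity

$$M_{\alpha u}(\mu;P_k)=(1-c)M_{b_k}(\mu;Q_k)+c\int h_\mu\,d\Lambda_k, \tag{3.2}$$

which is immediate from (1.1) with

$$b_k:=\frac{\alpha u+cw_k}{1-c},\qquad h_\mu(z):=\|z-\mu\|-\|z\|+\mu'S(z).$$

Linearizing the contamination in this way, and then examining cluster points of $(\mu_k)$, are ideas from [9]. The simplification comes from three changes.

First, we use the fact that $h_\mu\ge0$. The remainder in (3.2) can therefore be dropped at the unknown point $\mu_k$, wherever that point lies, and it only has to be estimated at fixed test points. This removes the need for the uniform approximations in Lemmas C.2–C.3 of [9].

Second, in (ii)a) we compare the limiting objective function at just two points, $\mu$ and $\mu+\tilde u$. This replaces the computation of its infimum in Lemma C.4 of [9], which refines a lemma from [12].

Third, in (ii)b) we read off the minimizers from a sum of two non-negative terms, with no reduction to univariate quantiles. This handles $u=\tilde u$ and $u=-\tilde u$ together.

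## 4. An extension to Hilbert spaces and the direction of divergence

The extension of Theorem 3.1 to infinite dimensions is left open in Section 6 of [9]. In our proof, only one lemma requires a new argument; see Appendix C.

**Theorem 4.1.** *Theorem 3.1 holds with $\mathbb R^d$ replaced by a separable real Hilbert space. Here $w_k$ is a Bochner integral, and the convergence of $(w_k)$ and of $(\mu_k)$ is convergence in norm.*

In $\mathbb R^d$, it is equivalent to ask that $\Lambda_k$ leave every ball or every compact set. In infinite dimensions, compact sets do not suffice. To see this, let $u,e_1,e_2,\ldots$ be orthonormal, and take $\Lambda_k=\frac12(\delta_{u+e_k}+\delta_{u-e_k})$, $Q_k=\delta_0$, $\alpha=0$ and $c=3/4$. Then $\tilde\alpha=3/\sqrt2>1$. Yet all the $P_k$'s are carried by one ball, so their medians are bounded by (A.4) below.

The other question in [9] concerns the direction in which quantiles diverge. At the critical level, it is answered by the inequality that gives boundedness in (iii). The result parallels the behaviour of the extreme quantiles of a fixed distribution, described in [6].

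**Proposition 4.1.** *In the setting of Theorem 3.1 or Theorem 4.1, if $\tilde\alpha=1$ and $\|\mu_k\|\to\infty$, then $\mu_k/\|\mu_k\|\to\tilde u$.*

This limit need not be the direction of the outliers, contrary to a tentative suggestion in [9]. For instance, take $\alpha\in(0,1)$, $c=(1-\alpha^2)/2$, $\Lambda_k=\delta_{kv}$ for a unit vector $v\perp u$, and $Q_k=Q$ not carried by a line. Then $\tilde\alpha=1$, and the quantiles diverge in the direction

$$\tilde u=\frac{2\alpha u+(1-\alpha^2)v}{1+\alpha^2}\ne v.$$

## 5. Wrap up and final comments

Both proofs replace an approximation with an exact inequality. For the BDP, the minimality of $m_r$ gives a bound with no error term, so the critical level needs no special care. For general contaminations, the sign of $h_\mu$ gives a bound that holds on the whole space, so the quantiles need not be localized beforehand.

We have not revisited the results of [9] on $L_p$-quantiles, nor the explicit values found there for the quantiles of particular contaminated samples. Two questions are also left aside. The first is the direction of divergence when $\tilde\alpha>1$. The second is the behaviour of $(\mu_k)$ when $\tilde\alpha=1$ and neither a) nor b) holds, a case that Theorem 4.1 of [9] does not cover either.

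## Appendix A: Proofs for Section 2

The triangle inequality $\|z-\mu\|\ge\big|\|z\|-\|\mu\|\big|$ can be written as

$$\|z-\mu\|-\|z\|\ge\|\mu\|-2\min(\|z\|,\|\mu\|). \tag{A.3}$$

Integrating it gives, for $\mu\neq0$,

$$\frac{M_a(\mu;P)}{\|\mu\|}\ge1-a'S(\mu)-2\int\min\Big(\frac{\|z\|}{\|\mu\|},1\Big)\,dP(z). \tag{A.4}$$

The following lemma is well known (see [7], [11] and [12]), and we include the standard argument for completeness. Section 2 uses only its first assertion.

**Lemma A.1.** *If $\|a\|<1$, the minimizers of $M_a(\cdot\,;P)$ form a non-empty compact segment. If this segment is not a point, then $P$ is carried by a line parallel to $a$.*

PROOF OF LEMMA A.1. The integral in (A.4) tends to zero as $\|\mu\|\to\infty$, so $M_a(\mu;P)\to\infty$. The set $C$ of minimizers is therefore non-empty, closed, bounded and convex.

Let $p\ne q$ be in $C$. Since $\nu:=(p+q)/2$ is also in $C$, the continuous non-negative function

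$$z\mapsto\|z-p\|+\|z-q\|-\|2z-p-q\|$$

has $P$-integral zero, hence vanishes on the support of $P$. By the equality case of the triangle inequality, this support lies on the line $L$ through $p$ and $q$, and avoids the open segment between them. In particular, any two points of $C$ are collinear with one fixed support point, so $C$ is a segment.

Finally, $\nu$ is outside the support, so $M_a(\cdot\,;P)$ can be differentiated under the integral at $\nu$. This gives $a=\int S(\nu-z)\,dP(z)$, which is parallel to $L$. □

In the next two proofs, $M$ denotes the function (1.1) for $a=\alpha u$ and the empirical measure of the contaminated sample.

PROOF OF THEOREM 2.1. Let $\mu$ minimize $M$. At least $n-\ell$ of the $y_i$'s have norm at most $R$, so (A.3) gives

$$0=nM(0)\ge nM(\mu)\ge(n-\ell)(\|\mu\|-2R)-\ell\|\mu\|-n\alpha\|\mu\|.$$

Rearranging yields the result. □

PROOF OF THEOREM 2.2. The point $m_r$ exists because $f$ is continuous and tends to infinity at infinity (or is identically zero, if $\ell=n$).

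Let $u'\mu=r-t$ with $t\ge0$. Since $\mu+tu$ belongs to the hyperplane,

$$f(m_r)\le f(\mu+tu)\le f(\mu)+(n-\ell)t.$$

Also, $\|m_r-\mu\|\ge u'(m_r-\mu)=t$. Therefore,

$$n\{M(\mu)-M(m_r)\}=f(\mu)-f(m_r)+\ell\|m_r-\mu\|+n\alpha t\ge\{2\ell-n(1-\alpha)\}\,t\ge0.$$

Thus, if a minimizer of $M$ satisfies $u'\mu\le r$, then $m_r$ is a minimizer too. In any case, *some* minimizer satisfies $u'\mu\ge r$.

On the other hand, *every* minimizer satisfies $u'\mu\ge-R$. Indeed, the contaminated sample lies in the halfspace $\{z:u'z\ge-R\}$. Projecting an outside point $\mu$ onto this halfspace strictly decreases its distance to each observation and increases $u'\mu$, hence strictly decreases $M$.

The segment of minimizers therefore has one endpoint with $u'\mu\ge r$, while the other has $u'\mu\ge-R$. Its midpoint satisfies $u'\mu\ge(r-R)/2$. □

## Appendix B: Proofs for Section 3

Let $F_k:=M_{b_k}(\cdot\,;Q_k)$ and $F:=M_b(\cdot\,;Q)$, and note that $b_k\to b$. Unless stated otherwise, $\mu_k$ is an arbitrary minimizer of $M_{\alpha u}(\cdot\,;P_k)$. We need two lemmas, the first of which uses no assumption on $(Q_k)$.

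**Lemma B.1.** *We have $F_k(\mu_k)\le0$ for all $k$. Moreover, for each fixed $\mu$, $F_k(\mu_k)\le F_k(\mu)+o(1)$ as $k\to\infty$.*

PROOF OF LEMMA B.1. By the Cauchy–Schwarz inequality, $h_\mu(z)=\|z-\mu\|-S(z)'(z-\mu)\ge0$. Hence (3.2) gives

$$(1-c)F_k(\mu_k)\le M_{\alpha u}(\mu_k;P_k)\le M_{\alpha u}(\mu;P_k)=(1-c)F_k(\mu)+c\int h_\mu\,d\Lambda_k.$$

Taking $\mu=0$ proves the first claim. For fixed $\mu$, the function $h_\mu$ is bounded by $2\|\mu\|$. It also vanishes at infinity, because

$$2\|z\|\,h_\mu(z)=\|\mu\|^2-(\|z-\mu\|-\|z\|)^2\le\|\mu\|^2.$$

Since $\Lambda_k(B)\to0$ for every ball $B$, we get $\int h_\mu\,d\Lambda_k\to0$. □

**Lemma B.2.** *Every bounded subsequence of $(\mu_k)$ has a further subsequence that converges to a minimizer of $F$.*

PROOF OF LEMMA B.2. The integrand in (1.1) is bounded and continuous in $z$, so $F_k\to F$ pointwise. Extract a subsequence along which $\mu_k\to\mu_*$. The $F_k$'s have a common Lipschitz constant, so $F_k(\mu_k)\to F(\mu_*)$ along this subsequence. Lemma B.1 then gives $F(\mu_*)\le F(\mu)$ for all $\mu$. □

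PROOF OF THEOREM 3.1. (i) For every $t>0$, Lemma B.1 gives

$$-(1+\|b_k\|)\|\mu_k\|\le F_k(\mu_k)\le F_k(t\tilde u)+o(1)\le t(1-\tilde\alpha)+o(1).$$

Hence $\liminf_k\|\mu_k\|\ge t(\tilde\alpha-1)/(\tilde\alpha+1)$. Now let $t\to\infty$.

(ii)a) If $\|\mu_k\|\not\to\infty$, then $F$ has a minimizer $\mu_*$ by Lemma B.2. Since $b=\tilde u$,

$$0\le F(\mu_*+\tilde u)-F(\mu_*)=\int\big(\|\mu_*-z+\tilde u\|-\|\mu_*-z\|-1\big)\,dQ(z).$$

The integrand is non-positive, and vanishes only when $\mu_*-z$ is a non-negative multiple of $\tilde u$. Thus $Q$ is carried by $\{\mu_*-\lambda\tilde u:\lambda\ge0\}$, which contradicts a).

(ii)b) As $k\to\infty$, we have $S(z_k+\lambda\tilde u)=S(\tilde u+z_k/\lambda)\to\tilde u$, uniformly in $\lambda\ge r_k$. Hence $w=\tilde u$, and the equality $b=\tilde u$ becomes

$$\alpha u=(1-c)\tilde u-c\tilde u. \tag{B.5}$$

In particular $c>0$, since $\alpha<1$.

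Take $k$ so large that $r_k>0$. On the line $z_k+\mathbb R\tilde u$, oriented by $\tilde u$, let $p_k$ be the last point of the support of $Q_k$ and $q_k$ the first point of the support of $\Lambda_k$. Then $\|z-p_k\|$ equals $\tilde u'(p_k-z)$ on the former support and $\tilde u'(z-p_k)$ on the latter. Together with (B.5), this gives, for every $\mu$,

$$\begin{aligned}M_{\alpha u}(\mu;P_k)-M_{\alpha u}(p_k;P_k)={}&(1-c)\int\{\|\mu-z\|-\tilde u'(\mu-z)\}\,dQ_k(z)\\&+c\int\{\|z-\mu\|-\tilde u'(z-\mu)\}\,d\Lambda_k(z).\end{aligned}$$

Both integrands are non-negative. The first integral vanishes exactly when $\mu\in p_k+[0,\infty)\tilde u$, and the second exactly when $\mu\in q_k-[0,\infty)\tilde u$. The set of minimizers is therefore $[p_k,q_k]$, and $\mu_{\alpha,u}(P_k)=(p_k+q_k)/2$.

By tightness of $(Q_k)$, some ball contains all the $z_k$'s and meets the support of every $Q_k$. This ball contains $p_k$, which lies between $z_k$ and any support point of $Q_k$. So $(p_k)$ is bounded, whereas $\|q_k\|\ge r_k-\|z_k\|\to\infty$. It follows that $\|\mu_{\alpha,u}(P_k)\|\to\infty$.

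(iii) Since $F_k(\mu_k)\le0$, (A.4) shows that, whenever $\|\mu_k\|\ge T>0$,

$$1-b_k'S(\mu_k)\le\tau(T):=2\sup_j\int\min\Big(\frac{\|z\|}{T},1\Big)\,dQ_j(z). \tag{B.6}$$

By tightness, $\tau(T)\to0$ as $T\to\infty$, so we may fix $T$ with $\tau(T)<1-\tilde\alpha$. The left-hand side of (B.6) is at least $1-\|b_k\|$, which tends to $1-\tilde\alpha$. Hence $\|\mu_k\|<T$ for all large $k$.

If no line parallel to $b$ carries $Q$, then $\mu_{\tilde\alpha,\tilde u}(Q)$ is the only minimizer of $F$, by Lemma A.1. By Lemma B.2, every subsequence of $(\mu_k)$ has a further subsequence converging to this point, so the whole sequence converges to it. □

## Appendix C: Proofs for Section 4

We keep the notation $x'y$ for the inner product and use the following textbook facts about a separable real Hilbert space.

- A bounded sequence has a weakly convergent subsequence ([2], Theorem 3.18).
- A continuous convex function that tends to infinity at infinity attains its minimum ([2], Corollary 3.23).
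- If probability measures $Q_k$ converge weakly to $Q$, then $(Q_k)$ is tight, and there are random elements $Z_k\sim Q_k$ and $Z\sim Q$ on a common probability space with $\|Z_k-Z\|\to0$ almost surely ([1], Theorems 5.2 and 6.7).

PROOF OF THEOREM 4.1. The proof of Theorem 3.1 used finite dimension in two places. One is the existence of minimizers in Lemma A.1, which is covered by the second fact above. The other is Lemma B.2, which we now prove again.

From a bounded subsequence of $(\mu_k)$, extract one along which $\mu_k$ converges weakly to some $\mu_*$ and $\|\mu_k-\mu_*\|$ converges to some $\rho\ge0$. Along this subsequence, $b_k'\mu_k\to b'\mu_*$ and, almost surely,

$$\|Z_k-\mu_k\|^2=\|Z_k-\mu_*\|^2-2(Z_k-\mu_*)'(\mu_k-\mu_*)+\|\mu_k-\mu_*\|^2\to\|Z-\mu_*\|^2+\rho^2.$$

Since $\big|\|Z_k-\mu_k\|-\|Z_k\|\big|\le\|\mu_k\|$, bounded convergence gives

$$F_k(\mu_k)\to\mathrm E\Big[\sqrt{\|Z-\mu_*\|^2+\rho^2}-\|Z\|\Big]-b'\mu_*.$$

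This limit is at least $F(\mu_*)$, with strict inequality if $\rho>0$. By Lemma B.1 and the pointwise convergence of $F_k$ to $F$, it is also at most $\inf F$. Hence $\rho=0$ and $\mu_*$ minimizes $F$. □

PROOF OF PROPOSITION 4.1. Inequality (B.6) holds whatever the value of $\tilde\alpha$. Since $\|\mu_k\|\to\infty$ and $b_k\to\tilde u$, it gives

$$\limsup_{k\to\infty}\|S(\mu_k)-\tilde u\|^2=2\limsup_{k\to\infty}\{1-\tilde u'S(\mu_k)\}\le2\tau(T)$$

for every $T>0$. Letting $T\to\infty$ completes the proof. □
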